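# Sharp convergence thresholds of generalized SOR-like iteration methods for circular cone absolute value equations with sparse positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Lin's generalized SOR-like method for the equation $Ax+B|x|=b$ over circular cones, when $A$ is symmetric positive definite and is split by the SOR rule with parameter $\alpha\in(0,2)$. To each ordered block sparsity pattern we attach a number $\kappa$, the value of a semidefinite program, which vanishes exactly for consistent orderings. With $\sigma=(2-\alpha)/\alpha$, the method converges globally for every outer parameter $0<\omega\le1$ if
$$\|A^{-1}\|\,\|B\|<\frac{\sigma}{\max\{1,\sqrt{\sigma^2+\kappa^2}\}}.$$
For every pattern, examples with $2\times2$ blocks show that this constant is best possible when $\omega=1$ or $\alpha\le1$. For $0<\omega\le1$ and identity diagonal blocks, we also find the worst-case convergence factor to first order in the smallest eigenvalue. In particular, Young's square-root acceleration is lost, in the worst case, on every pattern that is not consistently ordered.

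**Keywords** Circular cone, absolute value equation, SOR splitting, consistent ordering, lower bound.

**MSC(2010)** 65F10, 65H10.

## 1. Introduction

We are concerned with the circular cone absolute value equation (CCAVE)
$$Ax+B|x|=b,\tag{1.1}$$
where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Here $|x|=2x_+-x$, and $x_+$ is the projection of $x$ onto a product $\mathcal L=\mathcal L^{n_1}_{\theta_1}\times\cdots\times\mathcal L^{n_r}_{\theta_r}$ of circular cones
$$\mathcal L^{n_j}_{\theta_j}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_j-1}:\|x_2\|\le x_1\tan\theta_j\},\qquad 0<\theta_j<\pi/2.$$
Equal angles give the problem of [8], and the angle $\pi/4$ gives the second-order cone problem of [3]. One-dimensional cones give the componentwise absolute value. Since $x\mapsto|x|$ is nonexpansive [6, Proposition 2.2], the contraction principle shows that (1.1) has a unique solution $x^*$ whenever $\|A^{-1}\|\|B\|<1$.

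For a splitting $A=M-N$ and a parameter $\omega>0$, Lin [6] proposed the generalized SOR-like iteration
$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega M^{-1}(Nx^{(k)}-y^{(k)}+b),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega B|x^{(k+1)}|.\end{cases}\tag{1.2}$$
With the SOR splitting it is called the GSOR-SOR method. With the Gauss–Seidel splitting it is called the GSOR-Seidel method, which is the variant reported as most efficient in [6]. Both convergence theorems of [6] require $\|M^{-1}N\|<1$, which can fail even for a positive definite matrix of order two. That paper ends by asking for a more precise condition.

The case $M=A$, $B=-I$ with the componentwise absolute value is due to Ke and Ma [4]. Its convergence range was refined in [1], and Liu, Luo, Chen and Han [7] proved convergence for $\|A^{-1}\|<1$ and $0<\omega<2/(1+\|A^{-1}\|^{1/2})$. For related methods with general splittings, sufficient conditions in terms of norms or entrywise bounds of the splitting matrices appear in [2, 5, 15].

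When $B=0$ and $A$ is symmetric positive definite, the Ostrowski–Reich theorem gives convergence of SOR in every ordering, and Young's theory gives the rate for consistent orderings [13]. Slowly converging dense examples were constructed by Oswald [9] and by Sun and Ye [12]. Random reordering is studied in [10].

In this paper we determine how much of the condition $\|A^{-1}\|\|B\|<1$ survives when the exact solve with a positive definite $A$ is replaced by one SOR sweep. The answer depends on the sparsity pattern and its ordering only through one number $\kappa$. We obtain three results.

- Theorems 3.1 and 3.2 give the threshold stated in the abstract and the matching counterexamples. For GSOR-Seidel the threshold is $(1+\kappa^2)^{-1/2}$, and no choice of $\omega>0$ improves it.
- For $0<\omega\le1$, GSOR-Seidel retains the full range $\|A^{-1}\|\|B\|<1$ on a pattern if and only if the pattern is consistently ordered (Corollary 3.1).
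- For $0<\omega\le1$ and identity diagonal blocks, Theorem 3.3 gives the asymptotic worst-case convergence factor. When $\kappa>0$ it also gives the asymptotically optimal $\alpha$.

The main tool is Proposition 2.1. It extends to all patterns, as an inequality, Young's observation that for a consistent ordering the two triangular parts of the Jacobi matrix can be multiplied by reciprocal scalars without changing its spectrum.

Section 2 introduces $\kappa$ and establishes its properties. Section 3 contains the convergence theorem and the lower bounds. Examples are given in Section 4, and Section 5 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm i=\sqrt{-1}$, and $\mathbf 1$ is the vector of ones. For a complex vector $v$, $v^*$ is its conjugate transpose. We write $X\succeq Y$ when $X-Y$ is Hermitian positive semidefinite, and we put $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

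## 2. Preliminaries

Let $G$ be a graph on the ordered set $\{1,\dots,p\}$ with at least one edge. A Hermitian block matrix $A=(A_{jl})_{j,l=1}^p$ has *pattern* $G$ if $A_{jl}=0$ whenever $j\ne l$ are not adjacent. The block sizes are arbitrary and need not be related to the cones. Write
$$A=D-L-U,\qquad K=U-L,$$
where $D$, $-L$ and $-U$ are the block diagonal, strictly lower and strictly upper parts of $A$. If the diagonal blocks are diagonal matrices, this is the pointwise decomposition used in [6]. That is the case in all our counterexamples.

Following Young [13], we call $G$ *consistently ordered* if there are integers $\tau_j$ with $\tau_j-\tau_l=1$ for every edge with $j>l$.

**Definition 2.1.** For a Hermitian matrix $H=(h_{jl})\in\mathbb C^{p\times p}$, put $s(H)=2\sum_{j>l}\operatorname{Im}h_{jl}$. Define
$$\kappa=\kappa(G)=\max\{s(H):\ H\text{ has pattern }G,\ H\succeq0,\ H\mathbf 1=0,\ \operatorname{tr}H=1\}.\tag{2.1}$$

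The feasible set is compact, and it contains half the Laplacian of any single edge. It is also invariant under complex conjugation. Hence $\kappa\ge0$, and $|s(H)|\le\kappa$ for every feasible $H$.

Let $A\succeq0$ have pattern $G$, and let $v=(v_1,\dots,v_p)\in\mathbb C^n$ be partitioned accordingly. Then $H=H(A,v):=(v_j^*A_{jl}v_l)$ is positive semidefinite with pattern $G$, and
$$\mathbf 1^{\mathrm T}H\mathbf 1=v^*Av,\qquad \operatorname{tr}H=v^*Dv,\qquad \mathrm i\,s(H)=v^*Kv.$$
If $Av=0$, then $H\mathbf 1=0$. Therefore
$$|v^*Kv|\le\kappa\,v^*Dv\qquad\text{whenever }Av=0.\tag{2.2}$$

An *extremal pair* $(A_0,v)$ consists of a real matrix $A_0\succeq0$, with pattern $G$ and identity diagonal blocks, and a unit vector $v\in\mathbb C^n$ such that $A_0v=0$ and $v^*K_0v=\mathrm i\kappa$. Here $K_0$ is the matrix $K$ formed from $A_0$.

**Lemma 2.1.** *Every $G$ has an extremal pair with $2\times2$ blocks such that $(I_p\otimes J)v=\mathrm iv$.*

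**Proof.** Let $H$ attain (2.1), and put $u_j=\sqrt{h_{jj}}$. Define $\widehat h_{jl}=h_{jl}/(u_ju_l)$ if $u_ju_l\ne0$, and $\widehat h_{jl}=\delta_{jl}$ otherwise. Then $\widehat H\succeq0$ has unit diagonal and pattern $G$, and $\widehat Hu=0$. Set
$$A_0=\operatorname{Re}\widehat H\otimes I_2+\operatorname{Im}\widehat H\otimes J,\qquad v=u\otimes(1,-\mathrm i)^{\mathrm T}/\sqrt2 .$$
The real symmetric matrix $A_0$ is unitarily similar to the direct sum of $\widehat H$ and its complex conjugate, so $A_0\succeq0$. Since $J(1,-\mathrm i)^{\mathrm T}=\mathrm i(1,-\mathrm i)^{\mathrm T}$, we have $A_0v=0$ and $H(A_0,v)=H$. □

Although (2.2) concerns only null vectors, it can be integrated to give an inequality for all vectors.

**Proposition 2.1.** *If the real matrix $A\succeq0$ has pattern $G$, then*
$$e^{\kappa|\phi|}D-e^{\mathrm i\phi}L-e^{-\mathrm i\phi}U\succeq0\qquad\text{for all }\phi\in\mathbb R.$$

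**Proof.** By continuity and complex conjugation, we may assume that $A$ is positive definite and $\phi\ge0$. Fix $\kappa'>\kappa$ and put
$$A(\phi)=e^{\kappa'\phi}D-e^{\mathrm i\phi}L-e^{-\mathrm i\phi}U.$$
Each $A(\phi)$ is Hermitian with pattern $G$.

Suppose that $A(\phi)$ first ceases to be positive definite at some $\phi_0>0$. Then $A(\phi_0)\succeq0$, and it has a null vector $v\ne0$. The function $g(\phi)=v^*A(\phi)v$ is positive on $[0,\phi_0)$ and vanishes at $\phi_0$, so $g'(\phi_0)\le0$. On the other hand, $H=H(A(\phi_0),v)$ satisfies $H\succeq0$, $H\mathbf 1=0$ and $\operatorname{tr}H>0$. Hence
$$g'(\phi_0)=\kappa'\operatorname{tr}H-s(H)\ge(\kappa'-\kappa)\operatorname{tr}H>0,$$
a contradiction. Thus $A(\phi)$ is positive definite for all $\phi\ge0$, and the result follows on letting $\kappa'\downarrow\kappa$. □

For a real symmetric $A$, a unit vector $v\in\mathbb C^n$ and $\sigma>0$, denote
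$$a=v^*Av,\qquad d=v^*Dv,\qquad \mathrm is=v^*Kv,\qquad \Delta_\pm=|\sigma d\pm a+\mathrm is|,\qquad m=\sqrt{\sigma^2+\kappa^2}.\tag{2.3}$$
The real forms $a,d,s$ are the ones used in classical estimates for SOR. In this notation, Proposition 2.1 reads
$$e^{\kappa|\phi|}d+(a-d)\cos\phi-s\sin\phi\ge0.\tag{2.4}$$

**Lemma 2.2.** *Let $0<\phi<\pi/2$, $E=\max\{e^{\kappa\phi},\sec\phi\}$ and $c=(E-\cos\phi)/\sin\phi$. Then*
$$c^2\le\kappa^2+\max\{1,\kappa^2\}(E^2-1).$$

**Proof.** Put $t=c\cos\phi-\sin\phi=(E\cos\phi-1)/\sin\phi$. Since $E=\cos\phi+c\sin\phi$, we have $c^2=E^2-1+t^2$. If $E=\sec\phi$, then $t=0$ and we are done.

Otherwise $E=e^{\kappa\phi}$ and $t>0$. Cauchy's mean value theorem gives $t=e^{\kappa\xi}(\kappa-\tan\xi)$ for some $\xi\in(0,\phi)$. In particular $\kappa>0$. From $\kappa-\tan\xi\le\kappa-\xi\le\kappa e^{-\xi/\kappa}$ we obtain
$$t^2\le\kappa^2\,(e^{2\kappa\xi})^{1-\kappa^{-2}}.$$
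If $\kappa\le1$, this gives $t^2\le\kappa^2$. If $\kappa>1$, the weighted arithmetic–geometric mean inequality gives
$$t^2\le1+(\kappa^2-1)E^2=\kappa^2+(\kappa^2-1)(E^2-1).$$
The assertion follows in both cases. □

**Proposition 2.2.** *Let the real matrix $A\succeq\lambda I$, $\lambda>0$, have pattern $G$. Then every unit vector $v\in\mathbb C^n$ satisfies*
$$\tfrac12(\Delta_+-\Delta_-)\ge\frac{\sigma\lambda}{\max\{1,m\}}.$$

**Proof.** We have $a,d\ge\lambda$ and $\Delta_+>\Delta_-$. For a suitable $\phi\in[-\pi/2,\pi/2]$,
$$\tfrac12(\Delta_+-\Delta_-)=\tfrac12\left|e^{\mathrm i\phi}(\sigma d+a+\mathrm is)-e^{-\mathrm i\phi}(\sigma d-a+\mathrm is)\right|=|X+\mathrm iY|,$$
where $X=a\cos\phi-s\sin\phi$ and $Y=\sigma d\sin\phi$. Replacing $v$ by $\bar v$ changes only the sign of $s$, so we may assume $\phi\ge0$. If $\phi=0$, then $X\ge\lambda\ge\sigma\lambda/m$. If $\phi=\pi/2$, then $Y\ge\sigma\lambda$.

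For $0<\phi<\pi/2$, take $E$ and $c$ from Lemma 2.2. Applying (2.4) to $A-\lambda I$ and using $d\ge\lambda$, we get
$$E(d-\lambda)+(a-d)\cos\phi-s\sin\phi\ge0.$$
Equivalently, $\sigma X+cY\ge\sigma\lambda E$. By Lemma 2.2,
$$\sigma^2+c^2\le m^2+\max\{1,\kappa^2\}(E^2-1)\le\max\{1,m^2\}\,E^2.$$
The Cauchy–Schwarz inequality now gives the assertion. □

We next evaluate $\kappa$. For a complete graph, part (b) below is the isoperimetric inequality for polygons, and its proof adapts the finite Fourier method of Schoenberg [11]. The logarithm in part (c) is that of triangular truncation, which also underlies the example in [9].

**Proposition 2.3.** *The following statements hold.*

(a) *$\kappa$ is at most the maximum degree of $G$.*

(b) *If integers $\tau_j$ and $q\ge2$ satisfy $1\le\tau_j-\tau_l\le q-1$ for every edge with $j>l$, then $\kappa\le\cot(\pi/q)$. Equality holds if $G$ also contains a clique of size $q$.*

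(c) *If $G$ is bipartite and $p$ is even, then $\kappa\le\frac2p\sum_{t=1}^{p/2}\cot(\pi t/p)$. Equality holds for the graph that joins all odd vertices to all even vertices.*

(d) *If the edges of $G$ form one cycle of length $\ell$, along which the numbers of ascents and descents differ by $\delta\ge0$, then $\kappa=(\delta/\ell)\tan(\pi/\ell)$.*

(e) *$\kappa=0$ if and only if $G$ is consistently ordered.*

*In the stated equality cases of* (b) *and* (c), *and in* (d), *there is an extremal pair with $1\times1$ blocks.*

**Proof.** Let $H$ be feasible in (2.1). Part (a) follows from $2|h_{jl}|\le h_{jj}+h_{ll}$.

(b) For $0\le t<q$, put
$$f_t=\frac1q\sum_{j,l}h_{jl}\,e^{-2\pi\mathrm it(\tau_j-\tau_l)/q}.$$
Then $f_t\ge0$, $f_0=0$ and $\sum_tf_t=\operatorname{tr}H=1$. The classical sum $\sum_{t=1}^{q-1}\cot(\pi t/q)e^{-2\pi\mathrm itu/q}$ equals $0$ for $u=0$, and it equals $-\mathrm i(q-2u)$ for $1\le u<q$. Moreover,
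$$\sum_{j>l}(\tau_j-\tau_l)\operatorname{Im}h_{jl}=\sum_j\tau_j\operatorname{Im}(H\mathbf 1)_j=0.$$
Consequently
$$\sum_{t=1}^{q-1}f_t\cot\frac{\pi t}q=2\sum_{j>l}\Big(1-\frac{2(\tau_j-\tau_l)}q\Big)\operatorname{Im}h_{jl}=s(H),\tag{2.5}$$
which proves the bound.

On a clique of size $q$, the $\tau_j$ are consecutive integers. Let $A_0$ be the all-ones matrix on the clique and the identity elsewhere. Let $v_j=q^{-1/2}e^{-2\pi\mathrm i\tau_j/q}$ on the clique and $v_j=0$ elsewhere. Then $A_0v=0$, and $H(A_0,v)$ has $f_1=1$.

(c) Colour $G$ with two colours, and let $\tau_j$ be the number of colour changes in the list $1,\dots,j$. On each edge with $j>l$, the difference $\tau_j-\tau_l$ is odd and lies between $1$ and $p-1$. With $q=p$ we obtain $f_t+f_{t+p/2}=2/p$ for $0\le t<p/2$. Hence every $f_t\le2/p$, and (2.5) gives the bound.

For the odd–even graph, take
$$(A_0)_{jl}=\frac2p\sum_{t=1}^{p/2}e^{\pi\mathrm i(2t-1-p/2)(j-l)/p},\qquad v_j=p^{-1/2}e^{-\pi\mathrm i(1+p/2)j/p}.$$
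The matrix $A_0$ is real and positive semidefinite, with unit diagonal. The entries of $H(A_0,v)$ are $2p^{-2}\sum_{t=1}^{p/2}e^{2\pi\mathrm it(j-l)/p}$. They vanish for even $j-l\ne0$, and their row sums are zero. Thus $A_0$ has pattern $G$ and $A_0v=0$. Finally, $f_t=2/p$ for $1\le t\le p/2$, so the bound is attained.

(d) List the cycle as $c_0,\dots,c_{\ell-1},c_\ell=c_0$, in a direction with at least as many ascents as descents. Because $H\mathbf 1=0$, the matrix $H$ vanishes off the cycle, and $\beta=\operatorname{Im}h_{c_{t+1}c_t}$ does not depend on $t$. Thus $s(H)=2\delta\beta$ and $\sum_th_{c_{t+1}c_t}=-\frac12+\mathrm i\ell\beta$. Testing $H\succeq0$ on the vector with entry $e^{-2\pi\mathrm it/\ell}$ at $c_t$ gives
$$1-\cos(2\pi/\ell)-2\ell\beta\sin(2\pi/\ell)\ge0.$$
Hence $2\ell\beta\le\tan(\pi/\ell)$.

For equality, let $A_0$ have unit diagonal and entries $-1/(2\cos(\pi/\ell))$ on the edges, with the sign reversed on $\{c_{\ell-1},c_0\}$. Its eigenvalues on the cycle are $1-\cos((2t+1)\pi/\ell)/\cos(\pi/\ell)\ge0$. The null vector with $v_{c_t}=\ell^{-1/2}e^{\pi\mathrm it/\ell}$ for $0\le t<\ell$, and zero elsewhere, gives $2\ell\beta=\tan(\pi/\ell)$.

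(e) If $G$ is consistently ordered, use (b) with $q=2$. Otherwise some cycle has $\delta>0$, for if every cycle had $\delta=0$, counting ascents minus descents along paths would define the required $\tau_j$. Adding edges cannot decrease $\kappa$, so (d) gives $\kappa>0$. □

## 3. Convergence of the generalized SOR-like iteration methods

In this section, $A$ is real symmetric positive definite with pattern $G$, and (1.2) is used with the SOR splitting
$$M=\frac1\alpha D-L=\frac12(\sigma D+A+K),\qquad 0<\alpha<2,\qquad \sigma=\frac{2-\alpha}\alpha.$$
The GSOR-Seidel method is the case $\alpha=\sigma=1$.

Let $x^*$ solve (1.1), and define
$$e_k=x^{(k)}-x^*,\qquad f_k=y^{(k)}-B|x^*|,\qquad g_k=B(|x^{(k)}|-|x^*|).$$
Then $\|g_k\|\le\|B\|\|e_k\|$, and (1.2) becomes
$$M(e_{k+1}-e_k)+\omega Ae_k=-\omega f_k,\qquad f_{k+1}=(1-\omega)f_k+\omega g_{k+1}.\tag{3.1}$$
For complex $z\ne0$, denote
$$w=\frac{z-1+\omega}\omega,\qquad F(z)=\frac wz\big((w-1)M+A\big).$$
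In the notation (2.3), $2v^*((w-1)M+A)v=w(\sigma d+a+\mathrm is)-(\sigma d-a+\mathrm is)$. Hence every unit vector $v$ satisfies
$$\|F(z)v\|\ge\frac{|w|}{2|z|}\big(|w|\Delta_+-\Delta_-\big).\tag{3.2}$$

The next lemma is the small-gain argument of Zames [14], applied to (3.1).

**Lemma 3.1.** *Let $R>0$. If $\|F(z)v\|>\|B\|$ for all $|z|\ge R$ and all unit vectors $v\in\mathbb C^n$, then $\|e_k\|=O(R^k)$ for all initial vectors.*

**Proof.** For the formal series $\hat e=\sum_{k\ge0}e_kz^{-k}$ and $\hat g=\sum_{k\ge0}g_kz^{-k}$, eliminating $f_k$ from (3.1) gives
$$\hat e=F(z)^{-1}(c_1z+c_0)-F(z)^{-1}\hat g,$$
where the vectors $c_0,c_1$ depend on the initial data. The rational matrix $F(z)^{-1}$ has no pole in $|z|\ge R$ and is $O(1/z)$ at infinity. Thus the first term is a power series in $z^{-1}$ that converges absolutely on $|z|=R$. The first $l+1$ coefficients of the second term involve only $g_0,\dots,g_l$.

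Put $\gamma=\max_{|z|=R}\|F(z)^{-1}\|$ and $\|e\|_{(l)}^2=\sum_{k\le l}R^{-2k}\|e_k\|^2$. Truncating $\hat g$ and using Parseval's identity on $|z|=R$, we obtain
$$\|e\|_{(l)}\le c+\gamma\|g\|_{(l)}\le c+\gamma\|B\|\,\|e\|_{(l)},$$
with $c$ independent of $l$. Since $\gamma\|B\|<1$, the numbers $\|e\|_{(l)}$ are bounded. □

**Theorem 3.1.** *Let $A$ be symmetric positive definite with pattern $G$, and let $0<\alpha<2$ and $0<\omega\le1$. Denote*
$$\nu_*=\frac{\sigma}{\max\{1,\sqrt{\sigma^2+\kappa^2}\}}.$$
*If $\|A^{-1}\|\|B\|<\nu_*$, then the GSOR-SOR method converges R-linearly to the unique solution of (1.1), for every product of circular cones, every $b$ and all initial vectors.*

**Proof.** The solution exists and is unique because $\nu_*\le1$. For $|z|\ge1$ we have $|z-1+\omega|\ge|z|-(1-\omega)\ge\omega|z|$, so $|w|\ge|z|\ge1$. By (3.2) and Proposition 2.2, every unit vector $v$ satisfies
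$$\|F(z)v\|\ge\nu_*/\|A^{-1}\|>\|B\|.$$
By compactness, $\|F(z)v\|>\|B\|$ still holds for $|z|\ge R$ with some $R<1$. Now apply Lemma 3.1. □

For the lower bounds, fix an extremal pair $(A_0,v)$ and a number $0\le\nu<1$. Put
$$A_\lambda=\lambda I+(1-\lambda)A_0,\qquad 0<\lambda<1.$$
This matrix has pattern $G$ and identity diagonal blocks, and $\|A_\lambda^{-1}\|=1/\lambda$. For $A_0=\mathbf 1\mathbf 1^{\mathrm T}$ it is the matrix studied in [12].

Let the columns of $Z$ be a real orthonormal basis of $\ker A_0$, and put $S=Z^{\mathrm T}K_0Z$ and $\tilde v=Z^{\mathrm T}v$. By (2.2), the Hermitian matrix $-\mathrm iS$ has norm at most $\kappa$. Its Rayleigh quotient at $\tilde v$ equals $\kappa$. Therefore
$$\|S\|=\kappa,\qquad S\tilde v=\mathrm i\kappa\tilde v.$$
We shall use real matrices $C$ such that
$$\|C\|\le\nu,\qquad Cv=-\nu\,\frac{\sigma+\mathrm i\kappa}m\,v.\tag{3.3}$$
One such matrix is $C=-(\nu/m)Z(\sigma I+S)Z^{\mathrm T}$. Denote
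$$\Phi(\sigma)=\frac2m\Big(\frac\sigma m-\nu\Big),\qquad m=\sqrt{\sigma^2+\kappa^2}.$$

**Lemma 3.2.** *Let $A=A_\lambda$, let $\omega>0$ and $\alpha$ be fixed, and let $C$ satisfy (3.3). As $\lambda\to0$, the function $\det(F(z)+\lambda C)$ has a zero $z_\lambda$ with*
$$|z_\lambda|=1-\omega\Phi(\sigma)\lambda+o(\lambda).$$
*If $\kappa>0$, this remains true when $\alpha\in(0,2)$, and with it $C$, varies arbitrarily with $\lambda$.*

**Proof.** In both cases $m$ is bounded away from zero, so $M/m$ is bounded. It is enough to prove the assertion along sequences $\lambda\to0$ for which
$$M/m\to M_\infty,\qquad C\to C_\infty,\qquad(\sigma+\mathrm i\kappa)/m\to\epsilon,$$
because every sequence has such a subsequence. Note that $|\epsilon|=1$.

Substitute $z=1-\omega\lambda u/m$, so that $w=1-\lambda u/m$. Then
$$\frac zw\big(F(z)+\lambda C\big)=(1-\lambda)A_0+\lambda\Big(I-\frac umM+\frac zwC\Big).$$
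Write this matrix in an orthonormal basis $(Z,Z')$ and divide its first block row by $\lambda$. The resulting determinant converges, locally uniformly in $u$, to
$$\det\big(I-uZ^{\mathrm T}M_\infty Z+Z^{\mathrm T}C_\infty Z\big)\,\det\big(Z'^{\mathrm T}A_0Z'\big).$$
This polynomial is nonzero at $u=0$, since $\|C_\infty\|<1$. Also,
$$Z^{\mathrm T}M_\infty Z\tilde v=\tfrac12\epsilon\tilde v,\qquad Z^{\mathrm T}C_\infty Z\tilde v=-\nu\epsilon\tilde v,$$
so the polynomial vanishes at $u=2(\bar\epsilon-\nu)$. Hurwitz's theorem gives zeros $u_\lambda\to2(\bar\epsilon-\nu)$. For the corresponding points $z_\lambda$,
$$|z_\lambda|=1-\frac{\omega\lambda}m\operatorname{Re}u_\lambda+O(\lambda^2)=1-\omega\Phi(\sigma)\lambda+o(\lambda).\qquad\square$$

**Lemma 3.3.** *Suppose that $B|x|=\widehat Cx$ near a point $x^*$, and that $\det(F(z_0)+\widehat C)=0$ for some $z_0\ne0$. Then there is $t\in[0,1]$ such that, for the equation*
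$$Ax+tB|x|=Ax^*+tB|x^*|,$$
*some initial vectors arbitrarily close to $(x^*,tB|x^*|)$ give*
$$\limsup_{k\to\infty}\|e_k\|^{1/k}\ge\min\{1,|z_0|\}.$$
*If $|z_0|\ge1$, they can be chosen so that $e_k\not\to0$.*

**Proof.** Near $x^*$, the recursion (3.1) for this equation is linear, with $g_k=t\widehat Ce_k$. Let $W_t$ be its iteration matrix. The nonzero eigenvalues of $W_t$ are the zeros of $\det(F(z)+t\widehat C)$.

Let $z\ne0$ be such an eigenvalue, and let $\xi$ be an eigenvector with $\operatorname{Re}\xi\ne0$. The sequence $(e_k,f_k)=\operatorname{Re}(z^k\xi)$ solves the linear recursion and is not $o(|z|^k)$. By the first equation of (3.1), $e_k$ is not $o(|z|^k)$ either. If $|z|\le1$ and $\xi$ is small, the sequence stays in the linear region, so it is an orbit of the method. If $t=0$, it is an orbit for any $z$.

If $|z_0|\le1$, take $t=1$ and $z=z_0$. Otherwise the spectral radius $\rho(W_t)$ exceeds one at $t=1$. By continuity, either $\rho(W_t)=1$ for some $t\in[0,1]$, or $\rho(W_t)>1$ at $t=0$. Take that $t$ and an eigenvalue of largest modulus. □

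**Theorem 3.2.** *Let $0<\alpha<2$, $\omega>0$ and*
$$\frac{\sigma}{\sqrt{\sigma^2+\kappa^2}}<\nu<1.$$
*Let $(A_0,v)$ be an extremal pair of order $n$, and let $\mathcal L$ be any product of circular cones in $\mathbb R^n$. For every sufficiently small $\lambda>0$, there are $B$ and $b$ with $\|A_\lambda^{-1}\|\|B\|\le\nu$ such that the GSOR-SOR method for $A_\lambda x+B|x|=b$ fails to converge from some initial vectors arbitrarily close to the solution.*

*For the pair of Lemma 2.1 and $\mathcal L=(\mathcal L_\theta^2)^p$ with $\theta=\frac12\arctan(\kappa/\sigma)$, the matrix $B$ can be chosen diagonal.*

**Proof.** Here $\Phi(\sigma)<0$, so Lemma 3.2 gives $|z_\lambda|>1$ for small $\lambda$. Take $B=\lambda C$, and take $x^*$ in the interior of $\mathcal L$, where $|x|=x$. Lemma 3.3 gives the first assertion, with $tB$ in place of $B$.

For the second assertion, note that the hypothesis implies $\kappa>0$, so $\theta>0$. Near $(0,-1)^{\mathrm T}$, the absolute value for $\mathcal L^2_\theta$ is the reflection in the line spanned by $(\cos\theta,-\sin\theta)^{\mathrm T}$. In that neighbourhood,
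$$\operatorname{diag}(-1,1)\,|x|=-(\cos2\theta\,I_2+\sin2\theta\,J)\,x.\tag{3.4}$$
Take $x^*=\mathbf 1\otimes(0,-1)^{\mathrm T}$ and $B=\nu\lambda\,I_p\otimes\operatorname{diag}(-1,1)$. Then $B|x|=\lambda Cx$ near $x^*$, where
$$C=-\frac\nu m\,I_p\otimes(\sigma I_2+\kappa J).$$
By Lemma 2.1 this matrix satisfies (3.3), so Lemmas 3.2 and 3.3 apply again. □

**Corollary 3.1.** *Let $0<\omega\le1$.*

(a) *If $\omega=1$, or if $\sigma^2+\kappa^2\ge1$ (in particular, if $\alpha\le1$), then $\nu_*$ in Theorem 3.1 cannot be replaced by a larger number. This holds for every $G$, even among matrices with $2\times2$ blocks.*

(b) *The condition $\|A^{-1}\|\|B\|<1$ guarantees global convergence of GSOR-Seidel for all symmetric positive definite $A$ with pattern $G$ if and only if $G$ is consistently ordered. The same equivalence holds among matrices with $1\times1$ blocks.*

**Proof.** (a) If $m\ge1$ and $\kappa>0$, use Theorem 3.2 and Lemma 2.1. If $m\ge1$ and $\kappa=0$, then $\nu_*=1$, and $x-|x|=0$ has infinitely many solutions.

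In the remaining case, $\omega=1$ and $\nu_*=\sigma<1$. Take $A=I$, $B=\sigma I$ and $x^*$ in the interior of $\mathcal L$. For small $e_0\ne0$ and $y^{(0)}=B|x^{(0)}|$, we get $e_{k+1}=(1-\alpha(1+\sigma))e_k=-e_k$.

(b) For a consistent ordering, $\kappa=0$ and $\nu_*=1$. Otherwise $G$ contains a cycle with $\delta>0$. Delete all other edges, and apply Theorem 3.2 to the extremal pair of Proposition 2.3(d). □

**Remark 3.1.** A counterexample with diagonal $B$ and $\alpha=\omega=1$ needs a cone of dimension greater than one. Indeed, let the absolute value be componentwise, let $B$ be diagonal, and let $\|A^{-1}\|\|B\|<1$. Then $Ax+B|x|-b$ is the gradient of the strongly convex function
$$\Psi(x)=\tfrac12x^{\mathrm T}Ax+\tfrac12x^{\mathrm T}B|x|-b^{\mathrm T}x.$$
For $k\ge1$ the step is $u=-M^{-1}\nabla\Psi(x^{(k)})$. It decreases $\Psi$ by at least $\frac12u^{\mathrm T}(D-\|B\|I)u$, and $D-\|B\|I$ is positive definite. Hence the gradients tend to zero, and the method converges on every pattern.

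We finally turn to the rate. Fix $G$, $\omega$ and $\nu$. Let $\varrho(\lambda,\alpha)$ be the supremum of $\limsup_k\|e_k\|^{1/k}$ over all symmetric $A$ with pattern $G$ and all $B$ such that
$$D=I,\qquad A\succeq\lambda I,\qquad\|B\|\le\nu\lambda.$$
The supremum also runs over all block sizes, cones, right-hand sides and initial vectors.

**Theorem 3.3.** *Let $0<\omega\le1$ and $0\le\nu<1$ be fixed, and let $\lambda\to0$.*

(a) *For each fixed $\alpha$ with $\nu<\sigma/\sqrt{\sigma^2+\kappa^2}$,*
$$\varrho(\lambda,\alpha)=1-2\omega\,\frac{\sigma-\nu\sqrt{\sigma^2+\kappa^2}}{\sigma^2+\kappa^2}\,\lambda+o(\lambda).$$

(b) *Suppose that $G$ is not consistently ordered, and denote $\gamma=(\nu+\sqrt{\nu^2+8})/4$. Then*
$$\inf_{0<\alpha<2}\varrho(\lambda,\alpha)=1-\frac{2\omega(\gamma-\nu)\sqrt{1-\gamma^2}}{\kappa}\,\lambda+o(\lambda).$$
*This value is attained to first order at $\sigma=\kappa\gamma/\sqrt{1-\gamma^2}$.*

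**Proof.** Apply Lemmas 3.2 and 3.3 with $A=A_\lambda$, $B=\lambda C$ and $x^*$ in the interior of $\mathcal L$. They give
$$\varrho(\lambda,\alpha)\ge\min\{1,\ 1-\omega\Phi(\sigma)\lambda+o(\lambda)\}.\tag{3.5}$$
If $\kappa>0$, this also holds when $\alpha$ depends on $\lambda$.

(a) Here $\Phi(\sigma)>0$, and (3.5) is the required lower bound. For the upper bound, fix $0<c<\Phi(\sigma)$ and put $R=1-\omega c\lambda$. For $|z|\ge R$ and small $\lambda$, both $|w|$ and $|w/z|$ are at least $1-c\lambda$.

Since $d=1$, we have $\Delta_+^2-\Delta_-^2=4\sigma a$, and so $\frac12(\Delta_+-\Delta_-)\ge\sigma a/\Delta_+$. By (3.2),
$$\frac{\|F(z)v\|}\lambda\ge(1-c\lambda)\Big(\frac{\sigma a}{\lambda\Delta_+}-\frac{c\Delta_+}2\Big).\tag{3.6}$$
The matrix $H(A,v)$ is positive semidefinite with trace one, so $a\le p$ and $|s|\le p$. Thus $\Delta_+$ is bounded. We distinguish two cases.

If $a\ge\sqrt\lambda$, the right side of (3.6) tends to infinity, uniformly in $A$ and $v$.

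If $\lambda\le a<\sqrt\lambda$, then (2.4) with $\phi=\pm\lambda^{1/4}$ gives $|s|\le\kappa+O(\lambda^{1/4})$. Hence $\Delta_+\le m+o(1)$, uniformly in $A$ and $v$. The right side of (3.6) is then at least
$$\frac\sigma m-\frac{cm}2-o(1)=\nu+\frac m2\big(\Phi(\sigma)-c\big)-o(1).$$

In both cases $\|F(z)v\|>\nu\lambda$ for small $\lambda$. Lemma 3.1 gives $\varrho(\lambda,\alpha)\le1-\omega c\lambda$. Since $c<\Phi(\sigma)$ was arbitrary, (a) follows.

(b) Here $\kappa>0$. With $u=\sigma/m\in(0,1)$,
$$\Phi(\sigma)=\frac2\kappa\,(u-\nu)\sqrt{1-u^2}.$$
This is largest when $2u^2-\nu u-1=0$, that is, at $u=\gamma\in(\nu,1)$. Part (a) at this value gives the upper bound. Inequality (3.5), with $\alpha$ depending on $\lambda$, gives the lower bound. □

**Remark 3.2.** The case $\nu=0$, $\omega=1$ is classical SOR. For a consistent ordering, Young's optimal factor is $1-\sqrt{8\lambda}+O(\lambda)$ [13]. Theorem 3.3(b) gives a converse. On every other pattern, the best worst-case factor is $1-\lambda/\kappa+o(\lambda)$, and it is attained to first order at $\alpha=2/(1+\kappa)$.

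## 4. Examples

The following examples illustrate the results by exact calculation.

**Example 4.1.** Table 1 lists $\kappa$ for several standard patterns, together with the GSOR-Seidel threshold for $0<\omega\le1$. The grids are rectangular, have at least two points in each direction, and are ordered lexicographically.

The first four rows follow from Proposition 2.3(b), with the indicated function $\tau$ of the grid coordinates. The last row follows from Proposition 2.3(c), as $p\to\infty$. Each threshold is sharp already for $1\times1$ blocks. It is a worst case over all symmetric positive definite matrices with the given pattern.

**Table 1.** Thresholds of the GSOR-Seidel method.

| Pattern | $\tau$ | $q$ | $\kappa$ | $\nu_*$ |
|---|---|---|---|---|
| 5-point (2D) or 7-point (3D) | $j_1+j_2$ or $j_1+j_2+j_3$ | 2 | $0$ | $1$ |
| 5-point with the diagonal $\pm(1,1)$ | $j_1+j_2$ | 3 | $1/\sqrt3$ | $\sqrt3/2$ |
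| 9-point (2D) | $j_1+2j_2$ | 4 | $1$ | $1/\sqrt2$ |
| 27-point (3D) | $j_1+2j_2+4j_3$ | 8 | $1+\sqrt2$ | $\frac12\sqrt{2-\sqrt2}$ |
| odd–even bipartite | $j$ | $p$ | $\sim\frac2\pi\ln p$ | $\sim\frac{\pi}{2\ln p}$ |

The last pattern has threshold $1$ in the red–black ordering. Thus the ordering alone can lower the threshold from $1$ to an arbitrarily small number.

**Example 4.2.** Let $A=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix}$ with $0.8\le\mu<1$. For the Gauss–Seidel splitting,
$$\|M^{-1}N\|=\mu\sqrt{1+\mu^2}>1.$$
Hence the conditions of [6, Theorems 3.1 and 3.2] fail for every $\omega$ and every $B$. Here $\kappa=0$, so Theorem 3.1 gives global convergence for all $\|B\|<1-\mu$ and $0<\omega\le1$.

**Example 4.3.** Let $\mathcal L=(\mathcal L^2_\theta)^4$ with $\theta=\frac12\arctan(5\sqrt5/19)$, and let
$$A=\begin{pmatrix}2&-1&0&1\\-1&2&-1&0\\0&-1&2&-1\\1&0&-1&2\end{pmatrix}\otimes I_2,\qquad B=\sqrt{\tfrac8{27}}\;I_4\otimes\operatorname{diag}(-1,1).$$
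Take $x^*=\mathbf 1\otimes(0,-1)^{\mathrm T}$ and $b=Ax^*+B|x^*|$. Then
$$\|A^{-1}\|\|B\|=\frac{\sqrt{8/27}}{2-\sqrt2}\approx0.929.$$
The pattern is a cycle with $\ell=4$ and $\delta=2$. Hence $\kappa=1/2$, and the GSOR-Seidel threshold is $2/\sqrt5\approx0.894$.

Identify each block of $x$ with a complex number, and put $\zeta=(2+\sqrt5\,\mathrm i)/3$. By (3.4), $B|x|=\mu x$ near $x^*$, where
$$\mu=-\frac{38+10\sqrt5\,\mathrm i}{81}=\zeta-\zeta^3+2\zeta^4.$$
Substitution in the four block rows shows that, for small $\varepsilon>0$,
$$x^{(k)}_j=x^*_j+\varepsilon(-\zeta^4)^k\zeta^j,\qquad y^{(k)}=B|x^{(k)}|$$
is an orbit of GSOR-Seidel with $\omega=1$. Since $|\zeta|=1$, it does not converge.

Exchanging the second and third blocks makes the ordering consistent. After this renumbering, the same method converges on the same equation from all initial vectors.

## 5. Concluding remarks

For symmetric positive definite $A$, one semidefinite program determines how far the convergence condition of the GSOR-Seidel method can be improved in terms of $\|A^{-1}\|\|B\|$ and the ordered block pattern. It does the same for the GSOR-SOR method with $\omega=1$ and every $\alpha\in(0,2)$. For $0<\omega\le1$ and identity diagonal blocks, it also determines the asymptotic worst-case rate. These are worst-case statements, and an individual matrix may admit a larger $B$.

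Several cases remain open. For $\omega>1$ we have proved only the upper bound of Theorem 3.2. For $\omega<1$ and $\sigma^2+\kappa^2<1$, we have located the threshold only between $\sigma$ and $\sigma/\sqrt{\sigma^2+\kappa^2}$. We do not know whether every graph has an extremal pair with $1\times1$ blocks. Finally, nonsymmetric matrices, including the test matrices of [6], are not covered.
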